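\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\LT{{L_2(\Omega)}}
\DeclareMathOperator{\Div}{div}
\begin{document}
\title[Degenerate Derivative Constraints]
{Lavrentiev gaps and arbitrarily slow convergence for elliptic distributed
optimal control problems with degenerate pointwise constraints on a derivative
of the state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
For one dimensional optimal control problems with regular data and the
constraint $y'\leq\psi$, the optimal state belongs to $H^3$ and the cubic Hermite
method is first order, even if $\psi$ vanishes on the boundary. We give two higher
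dimensional examples with $C^\infty$ data, and a bound $\psi\geq0$ that vanishes
on part of the boundary, where the optimal state belongs to no space
$H^{2+\epsilon}$. For Dirichlet boundary conditions the domain is a smooth convex
subset of $\R^3$, inside which $\psi>0$. For mixed boundary conditions $\psi=0$,
and the domain is an arbitrarily small smooth perturbation of a square. In both
examples the feasible $C^1$ states stay away from the optimal cost, and the
domain can be chosen so that piecewise polynomial approximation on arbitrary
meshes is slower than any prescribed rate. In the second example the bicubic
Hermite method with constraints at the vertices of dyadic meshes does not
converge to the optimal state.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\Omega\subset\R^d$ be a bounded domain, $y_d,f\in\LT$ and $\beta>0$, and let
$\psi\in C(\bar\Omega)$ be nonnegative. We consider the pair
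$(\bar y,\bar u)\in H^2(\Omega)\times\LT$ that minimizes
\begin{equation}\label{eq:J}
 J(y,u)=\frac12\big[\|y-y_d\|_\LT^2+\beta\|u\|_\LT^2\big]
\end{equation}
subject to
\begin{equation}\label{eq:Constraints}
 -\Delta y=u+f\quad\text{and}\quad\partial_1y\leq\psi\qquad\text{in }\Omega
\end{equation}
and one of two sets of boundary conditions. In the Dirichlet problem, $\Omega$ is
smooth and convex and
\begin{equation}\label{eq:Dirichlet}
 y=0\quad\text{on }\partial\Omega.
\end{equation}
In the mixed problem, $\Omega$ is the perturbed square
\[
 \Omega_g=\{x\in\R^2:\,-1<x_1<1+g(x_2),\ -1<x_2<1\},
\]
where $g\in C^\infty([-1,1])$ is small in $C^3$ and $g'(\pm1)=0$, and
\begin{equation}\label{eq:Mixed}
 y=0\quad\text{for }x_1=-1,\qquad
 \partial y/\partial n=0\quad\text{on the other three sides}.
\end{equation}

The corresponding problems on $I=(-1,1)$ were analyzed by Brenner, Sung and
Wollner \cite{BSW1}. For the mixed problem with $f\in H^1(I)$, $\psi\in H^2(I)$ and
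$\psi(1)\geq0$, they proved that $\bar y\in H^3(I)$, and that the cubic Hermite
method with constraints at the grid points has an $O(h)$ error in $H^2(I)$. For the
Dirichlet problem with $\int_I\psi\,dx>0$ and rougher data they obtained
$H^{\frac52-\epsilon}$ and $O(h^{\frac12-\epsilon})$, and in \cite{BSW2} they raised
these to $H^3$ and $O(h)$ for $f\in H^1(I)$ and $\psi\in H^2(I)$. Both papers end by
asking about higher dimensions. In \cite[Section~5]{BSW2} the question is posed
for the componentwise constraint $\nabla y\leq\Psi$ on smooth or convex domains
with $d=2,3$, $f\in H^1(\Omega)$ and $\Psi\in[H^2(\Omega)]^d$, and $\Psi\geq0$ is
named as an admissible case.

A notable feature of the one dimensional results is that $\psi$ may vanish on the
boundary. The higher dimensional results in \cite{CF,DGH,OW,PS} concern bounds such
as $|\nabla y|\leq1$. They assume that a strictly feasible state exists, and they
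work with controls for which the states are $C^1$.

We will show that if $\psi$ is allowed to vanish on the boundary, then in higher
dimensions there is no weaker Sobolev exponent above $2$, and no weaker
convergence rate, for which the results of \cite{BSW1,BSW2} remain true in general.
Given any positive sequence $e_N\to0$, we construct two problems with $C^\infty$
data:
\begin{itemize}
\item a Dirichlet problem on a smooth convex domain in $\R^3$, where $\psi$ is
positive in $\Omega$ and thus has a positive integral over every chord of $\Omega$;
\item a mixed problem with $\psi=f=0$ and a trigonometric polynomial $y_d$, where
$g$ is an arbitrarily small multiple of a fixed smooth function.
\end{itemize}
For both problems $\bar y\notin H^{2+\epsilon}(\Omega)$ and
$\bar u\notin L_{2+\epsilon}(\Omega)$ for every $\epsilon>0$. The infimum of the cost
over the feasible states in $C^1(\bar\Omega)$ exceeds the minimum, i.e., there is a
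Lavrentiev gap. For large $N$, every piecewise polynomial of a fixed degree on
$N$ cells is at an $L_2$ distance of at least $e_N$ from $\bar u$. The Dirichlet
example also covers the constraint $\nabla y\leq\Psi$, so it answers the question
in \cite{BSW2} negatively for $d=3$. For the mixed example, the two dimensional
version of the method in \cite{BSW1} fails to converge to $\bar y$ on dyadic meshes.

The cause is a hidden constraint. On the curved side of $\Omega_g$ the Neumann
condition reads $\partial_1y=g'\partial_2y$. Hence $\partial_1y\leq0$ forces
$\partial_2y\leq0$ wherever $g'>0$, however small $g'$ may be. If the set
$\{g'>0\}$ is dense in an interval and has small capacity, then a $C^1$ state must
obey this sign condition on the whole interval, while an $H^2$ state can evade it
at little cost.

Sets of small capacity are a classical source of counterexamples, and our
exponentially short intervals follow the critical scaling of Cioranescu and Murat
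\cite{CM}. Density of smooth functions in convex sets defined by pointwise bounds
is known for continuous positive bounds \cite{HR}, and it can fail for
discontinuous ones \cite{HRR}. Here the discontinuous bound is generated by a
smooth boundary. The rugosity effect in fluid mechanics \cite{CFS} is another
instance where a small change of the boundary creates an extra boundary condition.

The two examples are constructed in Section~\ref{sec:Continuous}, and their
consequences for finite element methods are derived in Section~\ref{sec:Discrete}.
Section~\ref{sec:Conclusion} discusses the scope of the results. Two technical
lemmas are proved in the appendices.

The constants $C$ and $c$ may depend on $\beta$. They do not depend on the mesh or
on the parameters $n$, $\kappa$ and $\tau$ introduced below.

\section{The Continuous Problem}\label{sec:Continuous}
Let $V$ be the subspace of $H^2(\Omega)$ determined by \eqref{eq:Dirichlet} or
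\eqref{eq:Mixed}. The Laplacian is an isomorphism from $V$ onto $\LT$ (cf.\
\cite{Grisvard} and Section~\ref{subsec:Mixed}). Therefore $\bar y$ is the unique
minimizer of $j(y)=J(y,-\Delta y-f)$ over
\[
 K=\{y\in V:\,\partial_1y\leq\psi\text{ a.e.\ in }\Omega\},
\]
which contains $0$. Equivalently, $\bar y\in K$ and
\begin{equation}\label{eq:VI}
 \int_\Omega(\bar y-y_d)(y-\bar y)\,dx
 +\beta\int_\Omega(\Delta\bar y+f)\Delta(y-\bar y)\,dx\geq0\qquad\forall\,y\in K.
\end{equation}
By \eqref{eq:VI} we have $j(y)-j(\bar y)\geq\frac\beta2\|\Delta(y-\bar y)\|_\LT^2$ on
$K$. Hence the Lavrentiev gap
\begin{equation}\label{eq:Gap}
 \inf_{y\in K\cap C^1(\bar\Omega)}j(y)>j(\bar y)
\end{equation}
occurs whenever $\bar y$ lies outside the $H^2$ closure of $K\cap C^1(\bar\Omega)$.

\subsection{A Dense Set of Small Capacity}\label{subsec:Set}
Fix a positive sequence $e_N\to0$. Choose integers $1\leq N_1<N_2<\cdots$ and powers
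of two $M_n$ such that
\begin{equation}\label{eq:Mn}
 e_N\leq4^{-n-1}\quad\text{for }N\geq N_n,\qquad M_n\geq4N_n^4.
\end{equation}
For a small parameter $\kappa\in(0,1)$ we put
\[
 L_n=4^nM_n/\kappa^2\quad\text{and}\quad\delta_n=\exp(-L_n).
\]
Let $I_0=(-\frac12,\frac12)$, $P_n=I_0\cap M_n^{-1}\mathbb{Z}$ and
\[
 U_n=\bigcup_{p\in P_n}(p-\delta_n,p+\delta_n),\qquad U=\bigcup_{n\geq1}U_n.
\]
The $M_n-1$ intervals of $U_n$ are disjoint and lie in $I_0$. The open set $U$
contains every dyadic rational in $I_0$.

Take $\varphi_n\in C^\infty(\R)$ with $\{\varphi_n>0\}=U_n$,
$0\leq\varphi_n\leq2^{-n}\delta_n$ and $\|\varphi_n\|_{C^n(\R)}\leq2^{-n}$. Then
\[
 \gamma=\sum_{n\geq1}\varphi_n\in C^\infty(\R),\qquad0\leq\gamma\leq1,\qquad
 \{\gamma>0\}=U.
\]
Both domains will be perturbed by $\tau\gamma$, where $\tau$ is any number such that
\begin{equation}\label{eq:tau}
 0<\tau\big(1+\|\gamma\|_{C^2(\R)}\big)\leq\kappa^2.
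\end{equation}

We write $(s,t)$ for the points of $Q=(-1,1)\times(0,2)$ and define
$E=\bigcup_nU_n\times(0,\delta_n)$. If $(s,t)\in Q\setminus E$ and $\varphi_n(s)>0$, then
$\delta_n\leq t$. Consequently
\begin{equation}\label{eq:gamma}
 \gamma(s)\leq t\qquad\forall\,(s,t)\in Q\setminus E.
\end{equation}

The first lemma shows that a derivative can be changed by a fixed amount on $E$
at a small cost in $H^2$, with control of all the signs. It is proved in
Appendix~\ref{app:Correctors}.

\begin{lemma}\label{lem:Correctors}
There exist $Z^D,Z^N\in H^2(Q)\cap C^2(Q)$ such that
\begin{alignat}{3}
 Z^D&=0\ \text{ for }t=0,&\qquad&2|Z^D_s|\leq Z^D_t\ \text{ in }Q,
 &\qquad&Z^D_t\geq1\ \text{ in }E,\label{eq:ZD}\\
 Z^N_t&=0\ \text{ for }t=0,&\qquad&Z^N_s\leq0\leq Z^N_t\ \text{ in }Q,
 &\qquad&Z^N_s\leq-2\ \text{ in }E.\label{eq:ZN}
\end{alignat}
Both functions satisfy $\|Z\|_{H^2(Q)}+\|Z\|_{L_\infty(Q)}\leq C\kappa$, and
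$|\nabla Z|\leq C\kappa$ for $t\geq\frac12$.
\end{lemma}

The second lemma, proved in Appendix~\ref{app:Potentials}, concerns the potentials
\[
 \omega_n(\xi)=\frac1{|U_n|}\int_{U_n}\frac{ds}{|\xi-(s,0)|},\qquad\xi\in Q.
\]

\begin{lemma}\label{lem:Potentials}
We can write $\omega_n=\rho_n+\sigma_n$, where $\rho_n,\sigma_n\geq0$ and
\[
 \|\sigma_n\|_{L_2(Q)}\leq C,\qquad\|\rho_n\|_{L_2(Q)}\leq C2^n/\kappa,\qquad
 \int_T\rho_n\,d\xi\leq C(|T|/M_n)^{\frac12}
\]
for every measurable $T\subset Q$. Moreover $t\rho_n\leq1$ in $Q$, and $\rho_n=0$ for
$t\geq1/M_n$.
\end{lemma}

We will say that $u\in\LT$ \emph{concentrates} if there are functions $\phi_n\geq0$
and a number $C_*$ (which may depend on $\kappa$) such that
\begin{equation}\label{eq:Weights}
 \|\phi_n\|_\LT\leq C_*2^n,\qquad\int_T\phi_n\,dx\leq C_*(|T|/M_n)^{\frac12}
\end{equation}
for all $n$ and all measurable $T\subset\Omega$, and
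\begin{equation}\label{eq:Concentration}
 \liminf_{n\to\infty}\int_\Omega|u|\phi_n\,dx>0.
\end{equation}

\begin{remark}\label{rem:Lp}
The choice $T=\{\phi_n>\lambda\}$ in \eqref{eq:Weights} gives
$|T|\leq C_*^2/(M_n\lambda^2)$. Thus $\phi_n\to0$ in $L_q(\Omega)$ for $1\leq q<2$. A
function that concentrates therefore belongs to no $L_p(\Omega)$ with $p>2$, and by
the Sobolev inequality to no $H^\epsilon(\Omega)$ with $\epsilon>0$. It still
concentrates after a bounded function is added to it.
\end{remark}

\subsection{Dirichlet Boundary Conditions}\label{subsec:Dirichlet}
Fix an even convex function $b\in C^\infty(\R)$ with $b=0$ on $[-2,2]$ and $b(3)=4$.
We define
\begin{equation}\label{eq:F}
 F(x)=4-b(x_1)-(x_2+1)^2-x_3^2-\tau e^{x_1}\gamma(x_2),\qquad\Omega=\{F>0\}.
\end{equation}
The set $\{F\geq0\}$ is bounded and lies in the slab $|x_1|\leq3$. Since $\gamma\geq0$
on $\R$, Taylor's theorem gives $(\gamma')^2\leq2\|\gamma''\|_{L_\infty(\R)}\gamma$. For
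$|x_1|\leq4$ and small $\kappa$, the Hessian of $(x_2+1)^2+\tau e^{x_1}\gamma(x_2)$ with
respect to $(x_1,x_2)$ therefore has nonnegative diagonal entries and the
determinant
\[
 \tau e^{x_1}\big[\gamma(2+\tau e^{x_1}\gamma'')-\tau e^{x_1}(\gamma')^2\big]\geq0.
\]
Hence $F$ is concave for $|x_1|\leq4$. As $F(0,-1,0)>0$, the gradient of $F$ does
not vanish on $\{F=0\}$, and $\Omega$ is a convex $C^\infty$ domain.

The map $X(x)=(x_1,x_2,F(x))$ is a diffeomorphism from an open set
$\cO\subset\{x_3>\frac13\}$ onto the box
$B=(-2,2)\times(-\frac23,\frac23)\times(-1,1)$, and $X$ and $X^{-1}$ have uniformly
bounded derivatives of orders one and two. In $\cO$ we have
\begin{equation}\label{eq:FSigns}
 \partial_1F=-\tau e^{x_1}\gamma(x_2)\leq0,\qquad\partial_2F\leq-\tfrac12,\qquad
 \partial_3F\leq0.
\end{equation}
Let $\Gamma=X^{-1}\big((-1,1)\times I_0\times\{0\}\big)\subset\partial\Omega$. By
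composing fixed cut-off functions on $B$ with $X$, we obtain
$\zeta,\eta\in C_c^\infty(\cO)$ with values in $[0,1]$ such that $\zeta=1$ on $\Gamma$
and $\eta=1$ near the support of $\zeta$. The data are
\begin{equation}\label{eq:DirichletData}
 y_d=-F,\qquad f=\Delta F,\qquad\psi=\zeta F+(1-\zeta)\Lambda,
\end{equation}
where $\Lambda=1+\max_{\bar\Omega}|\nabla F|$. They belong to $C^\infty(\bar\Omega)$, and
$\psi$ is positive in $\Omega$ and zero on $\Gamma$.

\begin{theorem}\label{thm:Dirichlet}
Let $\kappa$ be sufficiently small and let $\tau$ satisfy \eqref{eq:tau}. For the
Dirichlet problem defined by \eqref{eq:F} and \eqref{eq:DirichletData}, the gap
\eqref{eq:Gap} occurs and $\bar u$ concentrates. In particular
$\bar u\notin L_{2+\epsilon}(\Omega)$ and $\bar y\notin H^{2+\epsilon}(\Omega)$ for all
$\epsilon>0$. The same is true if $\partial_1y\leq\psi$ is replaced by the
componentwise constraint $\nabla y\leq\Psi=(\psi,\Lambda,\Lambda)$.
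\end{theorem}

\begin{proof}
We first show that the function
\[
 y_*=-F+\eta\,Z^D(x_2,F)
\]
satisfies $\nabla y_*\leq\Psi$. By Lemma~\ref{lem:Correctors} it belongs to $V$, and
$\|y_*+F\|_{H^2(\Omega)}\leq C\kappa$. Its gradient is
\[
 \nabla y_*=-\nabla F+Z^D\nabla\eta
 +\eta\big(Z^D_t\partial_1F,\;Z^D_s+Z^D_t\partial_2F,\;Z^D_t\partial_3F\big).
\]
The components of the last vector are nonpositive by \eqref{eq:ZD} and
\eqref{eq:FSigns}, and $|Z^D\nabla\eta|\leq C\kappa\leq1$. Hence
$\partial_iy_*\leq\Lambda$ in $\Omega$ for $i=1,2,3$. On the support of $\zeta$ we also
have
\[
 \partial_1y_*=\tau e^{x_1}\gamma(x_2)\big(1-Z^D_t(x_2,F)\big)\leq F.
\]
Indeed the middle expression is nonpositive if $(x_2,F)\in E$, and otherwise it is
at most $\tau e^2F$ by \eqref{eq:gamma}. It follows that $\partial_1y_*\leq\psi$, so
that $y_*$ is feasible for both problems.

Let $w=\bar y+F$. Then $\bar u=-\Delta w$ and
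\[
 \|w\|_\LT^2+\beta\|\Delta w\|_\LT^2=2j(\bar y)\leq2j(y_*)\leq C\kappa^2.
\]
On a convex domain $|w|_{H^2(\Omega)}\leq\|\Delta w\|_\LT$ (cf.\
\cite[Chapter~3]{Grisvard}). Together with the trace theorem this yields
\begin{equation}\label{eq:DirichletSmall}
 \|\bar u\|_\LT+\|\nabla w\|_{L_2(\Gamma)}\leq C\kappa.
\end{equation}

Now let $y$ be any feasible state. Since $y=0$ on $\partial\Omega$, we have
$\nabla y=\alpha\nabla F$ a.e.\ on $\Gamma$ for a scalar function $\alpha$. The trace
of the constraint gives $\alpha\,\partial_1F\leq0$, so $\alpha\geq0$ where $x_2\in U$.
In view of \eqref{eq:FSigns},
\begin{equation}\label{eq:DirichletHidden}
 |\nabla(y+F)|\geq\tfrac12\qquad\text{a.e.\ on }\Gamma\cap\{x_2\in U\}.
\end{equation}
If $y\in C^1(\bar\Omega)$, this inequality holds on all of $\Gamma$, because $U$ is
dense in $I_0$. It then holds a.e.\ on $\Gamma$ for $H^2$ limits of such states. By
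\eqref{eq:DirichletSmall}, $\bar y$ is not such a limit, which proves \eqref{eq:Gap}.

It remains to show that $\bar u$ concentrates. By Green's formula,
$(\partial w/\partial n)(x)$ is the integral of $\Delta w$ against the Poisson kernel
of $\Omega$ with pole at $x\in\partial\Omega$. By the maximum principle this kernel is
dominated by that of the supporting half-space at $x$. Hence
\[
 |\nabla w(x)|\leq\frac1{2\pi}\int_\Omega\frac{|\bar u(\xi)|}{|x-\xi|^2}\,d\xi
 \qquad\text{for a.e.\ }x\in\partial\Omega.
\]
We average this inequality over $x=X^{-1}(x_1,s,0)$ with $|x_1|<1$ and $s\in U_n$.
The points $\xi\notin\cO$ are at a distance of at least $c$ from $\Gamma$. For
$\xi\in\cO\cap\Omega$ we use $|x-\xi|\geq c|X(x)-X(\xi)|$ and
$\int_\R(x_1^2+r^2)^{-1}dx_1=\pi/r$. From \eqref{eq:DirichletSmall} and
\eqref{eq:DirichletHidden} we obtain
\[
 \frac12\leq C\kappa+C\int_{\cO\cap\Omega}|\bar u(\xi)|\,\omega_n(\xi_2,F(\xi))\,d\xi.
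\]
The part $\sigma_n$ of $\omega_n$ contributes at most $C\kappa$, by
Lemma~\ref{lem:Potentials} and \eqref{eq:DirichletSmall}. Thus
\eqref{eq:Concentration} holds if $\phi_n(\xi)=\rho_n(\xi_2,F(\xi))$ in $\cO\cap\Omega$ and
$\phi_n=0$ elsewhere. The bounds \eqref{eq:Weights} follow from
Lemma~\ref{lem:Potentials}, applied on each slice $\xi_1=\text{const}$, and the
Cauchy-Schwarz inequality in $\xi_1$.
\end{proof}

\subsection{Mixed Boundary Conditions}\label{subsec:Mixed}
In this subsection $\psi=0$, so the feasible states are those that are
nonincreasing in $x_1$.

Fix a smooth function $\chi(t)$ with values in $[0,1]$ such that $\chi=1$ for
$t\leq\frac12$ and $\chi=0$ for $t\geq1$. For small $g$ the map
\[
 \Phi(s,t)=\big(1-t+\chi(t)g(s),\;s+t\chi(t)g'(s)\big)
\]
is $C^2$ close to a rigid motion and takes the sides of $Q$ onto those of
$\Omega_g$. It is therefore a diffeomorphism from $\bar Q$ onto $\bar\Omega_g$. For
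$t=0$ the vectors $\Phi_s=(g',1)$ and $\Phi_t=(-1,g')$ are orthogonal and of equal
length, and for $s=\pm1$ the vector $\Phi_s$ is parallel to the $x_2$ axis. Hence
$y\in V$ if and only if $\hat y=y\circ\Phi$ belongs to
\[
 \hat V=\{v\in H^2(Q):\,v=0\text{ for }t=2,\
 \partial v/\partial n=0\text{ on the other sides}\}.
\]
With $D=\det\nabla\Phi$ and $A=D(\nabla\Phi)^{-1}(\nabla\Phi)^{-T}$, the chain rule
gives
\begin{align}
 D\,(\partial_1y)\circ\Phi&=(t\chi)'g'\,\hat y_s-(1+t\chi g'')\,\hat y_t,
 \label{eq:Derivative}\\
 D\,(\Delta y)\circ\Phi&=\Div(A\nabla\hat y),\label{eq:Laplacian}
\end{align}
and we have
\begin{equation}\label{eq:A}
 \|D-1\|_{C^1(\bar Q)}+\|A-\mathrm{Id}\|_{C^1(\bar Q)}\leq C\|g\|_{C^3},\qquad
 A=\mathrm{Id}\ \text{ for }t=0.
\end{equation}
Odd reflection across the Dirichlet side and even reflection across the Neumann
sides extend the members of $\hat V$ to doubly periodic $H^2$ functions. Fourier
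series then show that $\Delta:\hat V\to L_2(Q)$ is an isomorphism, and by
\eqref{eq:Laplacian}--\eqref{eq:A} so is $\Delta:V\to L_2(\Omega_g)$ for small $g$.

Taking the trace of \eqref{eq:Derivative} at $t=0$, we find the hidden constraint
\begin{equation}\label{eq:MixedHidden}
 g'(s)\,\hat y_s(s,0)\leq0\quad\text{for a.e.\ }s\in(-1,1)\qquad\forall\,y\in K.
\end{equation}
It is void on the square, and there the one dimensional regularity persists. The
proof uses the invariance argument of Brezis and Stampacchia \cite{BS}.

\begin{theorem}\label{thm:Square}
If $g=0$, $\psi=f=0$ and $y_d\in\LT$, then $\bar y\in H^3(\Omega)$.
\end{theorem}

\begin{proof}
We identify $\Omega$ with $Q$. The eigenfunctions of $-\Delta$ in $\hat V$ are
\[
 \cos\big((2k+1)\pi t/4\big)\cos\big(l\pi(s+1)/2\big),\qquad k,l\geq0.
\]
Their $t$ derivatives are eigenfunctions, with the same eigenvalues, for the
Dirichlet condition at $t=0$ and Neumann conditions elsewhere. The heat semigroup
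of the latter problem preserves signs, so $e^{\lambda\Delta}K\subset K$ for
$\lambda>0$. Let $\nu_i$ be the eigenvalues and $\bar y_i$ the coefficients of $\bar y$
in the normalized eigenfunctions. The choice $y=e^{\lambda\Delta}\bar y$ in
\eqref{eq:VI} gives
\[
 \sum_i(1-e^{-\lambda\nu_i})(1+\beta\nu_i^2)\bar y_i^2
 \leq\lambda\|y_d\|_\LT\|\Delta\bar y\|_\LT.
\]
Dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain
$\sum_i\nu_i^3\bar y_i^2<\infty$.
\end{proof}

We now perturb the square. Let
\[
 v_0(s,t)=-\cos(\pi t/4)\big(2-\sin(\pi s/2)\big),\qquad
 v_d=v_0+\beta\Delta^2v_0.
\]
The function $v_0$ is a sum of two eigenfunctions, and
\begin{equation}\label{eq:v0}
 \partial_tv_0\geq t/3\ \text{ and }\ 0\leq\partial_sv_0\leq2\ \text{ in }Q,\qquad
 \partial_sv_0(s,0)\geq1\ \text{ for }s\in I_0.
\end{equation}
We take
\begin{equation}\label{eq:MixedData}
 g(s)=\tau\int_{-1}^s\gamma,\qquad\psi=f=0,\qquad
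 \|y_d-y_d^0\|_{L_2(\Omega_g)}\leq\kappa^2,
\end{equation}
where $y_d^0(x)=v_d(x_2,1-x_1)$ is a trigonometric polynomial. For $g=0$ and
$y_d=y_d^0$ the optimal state would be the analytic function $v_0(x_2,1-x_1)$.

\begin{theorem}\label{thm:Mixed}
Let $\kappa$ be sufficiently small and let $\tau$ satisfy \eqref{eq:tau}. For every
mixed problem with data as in \eqref{eq:MixedData}, the gap \eqref{eq:Gap} occurs
and $\bar u$ concentrates. In particular $\bar u\notin L_{2+\epsilon}(\Omega)$ and
$\bar y\notin H^{2+\epsilon}(\Omega)$ for all $\epsilon>0$.
\end{theorem}

\begin{proof}
Fix $\vartheta\in C_c^\infty(-1,1)$ with values in $[0,1]$ such that $\vartheta=1$ on
$I_0$, and let
\[
 z=v_0+\vartheta(s)\chi(t)Z^N.
\]
By Lemma~\ref{lem:Correctors} we have $z\in\hat V$ and
$\|z-v_0\|_{H^2(Q)}\leq C\kappa$. Since $\chi'=0$ for $t\leq\frac12$, it follows from
\eqref{eq:ZN} and \eqref{eq:v0} that
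\[
 z_t\geq t/3-|\chi'Z^N|\geq t/4\qquad\text{in }Q.
\]
Next we claim that $(t\chi)'g'z_s\leq C\tau t$ in $Q$. For $s\notin I_0$ we have
$g'=0$, and for $t\geq\frac12$ we have $|z_s|\leq C$. In the remaining region
$(t\chi)'=1$, $z_s\leq2$, and $z_s\leq0$ in $E$, so the claim follows from
\eqref{eq:gamma}. The right-hand side of \eqref{eq:Derivative} with $\hat y=z$ is
thus at most $C\tau t-t/8\leq0$. Hence $z\circ\Phi^{-1}\in K$.

Let $j_0(v)=\frac12\big[\|v-v_d\|_{L_2(Q)}^2+\beta\|\Delta v\|_{L_2(Q)}^2\big]$. Its
minimizer over $\hat V$ is $v_0$, so that $j_0(v)-j_0(v_0)$ is comparable to
$\|v-v_0\|_{H^2(Q)}^2$. From \eqref{eq:tau}, \eqref{eq:Laplacian}, \eqref{eq:A} and
\eqref{eq:MixedData} we have
\[
 |j(v\circ\Phi^{-1})-j_0(v)|\leq C\kappa^2\big(1+\|v-v_0\|_{H^2(Q)}^2\big)
 \qquad\forall\,v\in\hat V.
\]
For small $\kappa$, the inequality $j(\bar y)\leq j(z\circ\Phi^{-1})$ therefore shows
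that $\bar v=\bar y\circ\Phi$ satisfies
\begin{equation}\label{eq:MixedSmall}
 \|\bar v-v_0\|_{H^2(Q)}\leq C\kappa.
\end{equation}
In particular, by \eqref{eq:v0} and the trace theorem,
\begin{equation}\label{eq:Rise}
 \int_{I_0}\bar v_s(s,0)\,ds\geq1-C\kappa>0.
\end{equation}
On the other hand, \eqref{eq:MixedHidden} and the density of $U$ imply that
$\hat y_s(s,0)\leq0$ on all of $I_0$ for $y\in K\cap C^1(\bar\Omega)$. This proves
\eqref{eq:Gap}.

Let $w=v_0-\bar v\in\hat V$. We represent its periodic extension by the periodic
Green's function, whose gradient is bounded by $C$ times the reciprocal of the
distance to the nearest pole. No reflected image of $\xi\in Q$ is closer to a point
of $\bar Q$ than $\xi$ itself, and hence
\[
 |\nabla w(s,0)|\leq C\int_Q\frac{|\Delta w(\xi)|}{|\xi-(s,0)|}\,d\xi
 \qquad\text{for a.e.\ }s\in I_0.
\]
(This is first obtained for finite sums of eigenfunctions. It extends to $\hat V$
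because both sides are continuous maps from $\hat V$ into $L_1(I_0)$.) By
\eqref{eq:MixedHidden} and \eqref{eq:v0}, we have $w_s(s,0)\geq1$ a.e.\ in $U$.
Averaging over $U_n$ gives $\int_Q|\Delta w|\omega_n\,d\xi\geq c$. The part $\sigma_n$
contributes at most $C\kappa$ by \eqref{eq:MixedSmall}, so for small $\kappa$
\begin{equation}\label{eq:MixedLower}
 \int_Q|\Delta w|\rho_n\,d\xi\geq c/2\qquad\forall\,n\geq1.
\end{equation}

Since $|A-\mathrm{Id}|\leq Ct$ by \eqref{eq:A}, the identity \eqref{eq:Laplacian}
implies
\[
 |\Delta w|\leq C|\bar u\circ\Phi|+C(1+|\nabla\bar v|)+Ct|\nabla^2\bar v|.
\]
The integrals of the last two terms against $\rho_n$ tend to zero. For the first of
them we use that $\nabla\bar v\in L_4(Q)$ and that $\rho_n\to0$ in $L_{4/3}(Q)$ (cf.\
Remark~\ref{rem:Lp}). For the second we use that $t\rho_n$ is at most $1$ and
vanishes for $t\geq1/M_n$. It now follows from \eqref{eq:MixedLower} and
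Lemma~\ref{lem:Potentials} that $\bar u$ concentrates, with
$\phi_n=\rho_n\circ\Phi^{-1}$.
\end{proof}

The function $g$ in \eqref{eq:MixedData} is not analytic. The following example
shows that, for $f\in H^1(\Omega)$ as in \cite{BSW1}, the $H^3$ regularity can also
be lost at a single nondegenerate maximum of an analytic $g$.

\begin{example}\label{ex:Analytic}
Let $g(s)=\tau\cos\pi s$ with $\tau>0$ small, and $\psi=0$. We will find
$y_d\in H^2(\Omega)$ and $f\in H^1(\Omega)$ for which $\bar y\notin H^{\frac52}(\Omega)$.

With $r=(s^2+t^2)^{\frac12}$, the function $Y=\big((r+s)/2\big)^{\frac32}$ belongs to
$H^2(Q)$ and is smooth on $\bar Q\setminus\{0\}$. It satisfies $Y_s,Y_t\geq0$ in $Q$,
$Y_s\leq Y_t$ for $s\leq0$, $Y_t=0$ for $t=0$, and
\[
 \Delta Y=\tfrac32\operatorname{Re}\,(s+it)^{-\frac12}.
\]
Let $\vartheta$ be as in the last proof and $v=\chi(t)[\vartheta(s)Y+m(s)]\in\hat V$.
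Here $m$ is smooth, zero for $s\leq\frac14$, constant near $s=1$, and such that
$v(s,0)$ is nondecreasing. Note that $v(s,0)=0$ for $s\leq0$. By
\eqref{eq:Derivative}, the function $\partial_1(v\circ\Phi^{-1})$ is nonpositive near
$\Phi(0,0)$ and on the curved side. Its positive part is therefore Lipschitz
continuous and bounded by a multiple of $1+g(x_2)-x_1$. Consequently
\[
 \bar y=v\circ\Phi^{-1}+\mu\bigg[\Big(\frac{1+g(x_2)-x_1}{2+g(x_2)}\Big)^2-1\bigg]
\]
belongs to $K$ for a sufficiently large constant $\mu$.

The functional
\[
 \ell(z)=\frac32\int_{-1}^0\vartheta(s)|s|^{-\frac12}\hat z_s(s,0)\,ds
\]
is bounded on $V$. It is nonpositive on $K$ by \eqref{eq:MixedHidden}, and
$\ell(\bar y)=0$. Define $\bar u\in\LT$ by $\int_\Omega\bar u\,\Delta z\,dx=\ell(z)$ for
all $z\in V$. Then \eqref{eq:VI} holds for $y_d=\bar y$ and $f=-\Delta\bar y-\bar u$.

To see that $f\in H^1(\Omega)$, let $G=\vartheta\chi\Delta Y$. Since
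$D^{-1}A=\mathrm{Id}$ at the origin, \eqref{eq:Laplacian} shows that the gradient of
$(\Delta\bar y)\circ\Phi-G$ is $O(r^{-\frac12})$. This difference thus belongs to
$H^1(Q)$. The entries of $G(A-\mathrm{Id})$ belong to $H^1_0(Q)$ by \eqref{eq:A}.
Hence for $z\in V$ we have, up to terms bounded by $C\|z\|_{H^1(\Omega)}$,
\begin{align*}
 \int_\Omega(G\circ\Phi^{-1})\Delta z\,dx
 &\equiv\int_Q\Delta Y\,\Delta(\vartheta\chi\hat z)\,d\xi\\
 &=-\frac32\int_{-1}^0|s|^{-\frac12}(\vartheta\hat z)_s(s,0)\,ds\equiv-\ell(z).
\end{align*}
The equality follows from Green's formula and the Cauchy-Riemann equations for
$(s+it+i\epsilon)^{-\frac12}$ as $\epsilon\downarrow0$. So $q=\bar u+G\circ\Phi^{-1}$
satisfies $|\int_\Omega q\,\Delta z\,dx|\leq C\|z\|_{H^1(\Omega)}$ on $V$. Since
$\Delta V=\LT$, it coincides with the $H^1$ weak solution of the corresponding mixed
boundary value problem. We conclude that
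\[
 f=-(\Delta\bar y-G\circ\Phi^{-1})-q\in H^1(\Omega).
\]
Finally $G\notin L_4(Q)$. Hence $\Delta\bar y\notin L_4(\Omega)$, and
$\bar y\notin H^{\frac52}(\Omega)$ by the Sobolev inequality.
\end{example}

\section{The Discrete Problem}\label{sec:Discrete}
\subsection{A Lower Bound for Arbitrary Meshes}
Let $\Sigma_N$ be the set of functions $v\in\LT$ for which $\Omega$ can be divided
into at most $N$ measurable cells $T$ such that
\begin{equation}\label{eq:Inverse}
 |T|\,\|v\|_{L_\infty(T)}^2\leq N\|v\|_{L_2(T)}^2\qquad\text{for every cell }T.
\end{equation}
By affine invariance, a polynomial of degree $k$ on a simplex or parallelotope of
any shape satisfies \eqref{eq:Inverse} with a constant $C_k$ in place of $N$. The
same is true for mapped polynomials on curved cells, as long as the ratio of the
largest to the smallest Jacobian determinant on each cell is uniformly bounded.
Thus, for large $N$, the set $\Sigma_N$ contains all such piecewise polynomials on
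$N$ cells. The mesh may be adaptive or anisotropic, and no continuity is required.

\begin{theorem}\label{thm:Slow}
Let $e_N\to0$ be the sequence fixed in Section~\ref{subsec:Set}. For each of the
problems in Theorems~\ref{thm:Dirichlet} and \ref{thm:Mixed}, and all sufficiently
large $N$,
\[
 \inf_{v\in\Sigma_N}\|\bar u-v\|_\LT\geq e_N\quad\text{and}\quad
 \inf_{v\in\Sigma_N}\|\Delta\bar y-v\|_\LT\geq e_N.
\]
\end{theorem}

\begin{proof}
Let $u$ be $\bar u$ or $\Delta\bar y=-\bar u-f$. In either case $u$ concentrates (cf.\
Remark~\ref{rem:Lp}), so there is $c_*>0$ such that
$\int_\Omega|u|\phi_n\,dx\geq2c_*$ for large $n$.

Let $N_{n-1}\leq N<N_n$ and $v\in\Sigma_N$. We may assume that $\|u-v\|_\LT\leq1$. By
\eqref{eq:Weights}, \eqref{eq:Inverse}, the Cauchy-Schwarz inequality and
\eqref{eq:Mn},
\begin{align*}
 \int_\Omega|v|\phi_n\,dx
 &\leq C_*M_n^{-\frac12}\sum_T|T|^{\frac12}\|v\|_{L_\infty(T)}\\
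 &\leq C_*M_n^{-\frac12}N\|v\|_\LT\leq C_*N_n^{-1}\big(1+\|u\|_\LT\big).
\end{align*}
For large $n$ this is at most $c_*$, and then
\[
 c_*\leq\int_\Omega|u-v|\phi_n\,dx\leq C_*2^n\|u-v\|_\LT.
\]
Since $e_N\leq4^{-n}\leq(c_*/C_*)2^{-n}$ for large $n$, the theorem follows.
\end{proof}

\begin{remark}
The second bound applies to the piecewise Laplacian of a piecewise polynomial
state. It therefore also limits the accuracy of conforming and nonconforming
approximations of $\bar y$ in the piecewise $H^2$ norm.
\end{remark}

\subsection{The Hermite Method for Mixed Boundary Conditions}
By \eqref{eq:Gap}, a $C^1$ method that enforces the constraint everywhere cannot
converge to $\bar y$ in $H^2(\Omega)$ for either example. The method in \cite{BSW1}
enforces it only at the grid points, but this does not remove the difficulty.

Let $\hat V_h\subset\hat V$ be the bicubic Hermite (Bogner-Fox-Schmit) space
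\cite{Ciarlet} on the uniform mesh of $Q$ with squares of side $h=2^{-k}$, $k\geq1$.
Then $V_h=\{v\circ\Phi^{-1}:\,v\in\hat V_h\}$ is a subspace of $V\cap C^1(\bar\Omega)$.
We denote by $\bar y_h$ the minimizer of $j$ over
\[
 K_h=\{y_h\in V_h:\,(\partial_1y_h)(\Phi(a))\leq0
 \text{ for every vertex $a$ of the mesh}\}.
\]

\begin{theorem}\label{thm:Hermite}
For the problems in Theorem~\ref{thm:Mixed} and $h=2^{-k}$, we have
\[
 \liminf_{h\to0}\|\bar y-\bar y_h\|_\LT>0.
\]
\end{theorem}

\begin{proof}
Since $0\in K_h$, the functions $\bar v_h=\bar y_h\circ\Phi$ are bounded in $H^2(Q)$.
Let $q_h(s)=\partial_s\bar v_h(s,0)$. Every grid point $p\in I_0$ belongs to $U$, so
that $g'(p)>0$, and \eqref{eq:Derivative} gives $q_h(p)\leq0$. Each mesh edge in
$\bar I_0\times\{0\}$ has such a point as an endpoint. If $T$ is the square adjacent
to the edge, an inverse estimate yields
\[
 q_h\leq h\|\partial_s^2\bar v_h\|_{L_\infty(T)}\leq C|\bar v_h|_{H^2(T)}
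 \qquad\text{on the edge}.
\]
Summing over the $1/h$ edges, we obtain
\[
 \int_{I_0}q_h\,ds\leq Ch^{\frac12}|\bar v_h|_{H^2(Q)}\leq Ch^{\frac12}.
\]
If a subsequence of $\bar y_h$ converged to $\bar y$ in $\LT$, it would converge
weakly in $H^2(\Omega)$. We would then have $\int_{I_0}\bar v_s(s,0)\,ds\leq0$, in
contradiction with \eqref{eq:Rise}.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusion}
Our examples have no strictly feasible state, and they do not rule out
regularity results for bounds that are positive on all of $\bar\Omega$. They do show
that the constants in such results must depend on the lower bound for $\psi$. Let
$\bar y^\lambda$ be the optimal state for the bound $\psi+\lambda$ in
Theorem~\ref{thm:Dirichlet} or \ref{thm:Mixed}. As $\lambda\downarrow0$ the feasible
sets decrease to $K$, so $\bar y^\lambda$ converges weakly to $\bar y$ in
$H^2(\Omega)$. Hence $\|\bar y^\lambda\|_{H^{2+\epsilon}(\Omega)}\to\infty$ for every
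$\epsilon>0$, although the data remain bounded in every $C^k$ norm.

The Dirichlet construction uses two tangential directions, one for the constraint
and one for the set $U$. We do not know whether a Lavrentiev gap can occur for the
Dirichlet problem in the plane with smooth data and $\psi\geq0$. We also leave open
whether the mixed problem with $\psi=0$, $f\in H^1(\Omega)$ and analytic $g$ always
has $\bar y\in H^{\frac52-\epsilon}(\Omega)$. By Example~\ref{ex:Analytic}, this would be
the best possible result.

\appendix
\section{Construction of the Correctors}\label{app:Correctors}
We will use the elementary estimate
\begin{equation}\label{eq:Log}
 \int_Q\frac{d\xi}{(\delta+r_p)(\delta+r_q)}\leq C\ln\frac4{\delta+|p-q|}
 \qquad\text{for }p,q\in I_0,\ 0\leq\delta\leq1,
\end{equation}
where $r_p=|\xi-(p,0)|$.

Let $R=(1+s^2+t^2)^{\frac12}$, $W^D=tR^{-\frac12}$ and $W^N=(R-s)R^{-\frac12}$. Then
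\begin{alignat*}{2}
 W^D_s&=-\frac{st}{2R^{5/2}},&\qquad W^D_t&=\frac{2+2s^2+t^2}{2R^{5/2}},\\
 W^N_s&=-\frac{(R-s)(2R+s)}{2R^{5/2}},&\qquad W^N_t&=\frac{t(R+s)}{2R^{5/2}}.
\end{alignat*}
For $t\geq0$ we have $2|W^D_s|<W^D_t$ and $W^N_s<0\leq W^N_t$, and $W^D=W^N_t=0$ for
$t=0$. Choose $C_0$ such that $C_0W^D_t\geq1$ and $C_0W^N_s\leq-2$ on
$[-1,1]\times[0,1]$. For $W=W^D$ or $W^N$, and $p\in P_n$, we define
\[
 Z_{n,p}(s,t)=\frac{C_0}{L_n}\int_{\delta_n}^1
 W\Big(\frac{s-p}\lambda,\frac t\lambda\Big)d\lambda.
\]
These functions inherit the boundary conditions and sign conditions of $W$. Since
$\int_{\delta_n}^1d\lambda/\lambda=L_n$, they also satisfy $\partial_tZ^D_{n,p}\geq1$ and
$\partial_sZ^N_{n,p}\leq-2$ on $(p-\delta_n,p+\delta_n)\times(0,\delta_n)$.

From $|\nabla^kW|\leq CR^{\frac12-k}$ we obtain, in $Q$ and for $k=0,1,2$,
\begin{equation}\label{eq:Pointwise}
 |\nabla^kZ_{n,p}|\leq\frac C{L_n}\int_{\delta_n}^1
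 \lambda^{-\frac12}(\lambda+r_p)^{\frac12-k}d\lambda
 \leq\frac C{L_n(\delta_n+r_p)}.
\end{equation}
The sum of $\ln(4/|p-q|)$ over the pairs of distinct points in $P_n$ is at most
$2M_n\sum_{k=1}^{M_n}\ln(4M_n/k)\leq CM_n^2$. Hence \eqref{eq:Log} and
\eqref{eq:Pointwise} imply
\[
 \Big\|\sum_{p\in P_n}Z_{n,p}\Big\|_{H^2(Q)}^2
 \leq\frac C{L_n^2}\big(M_nL_n+M_n^2\big)\leq C\kappa^24^{-n}.
\]
The series $Z=\sum_n\sum_{p\in P_n}Z_{n,p}$ therefore converges in $H^2(Q)$, and
\[
 \|Z\|_{L_\infty(Q)}\leq C\|Z\|_{H^2(Q)}\leq C\kappa.
\]
By \eqref{eq:Pointwise} it also converges locally in $C^2(Q)$, with
$|\nabla Z|\leq Ct^{-1}\sum_nM_n/L_n\leq C\kappa^2/t$. The boundary conditions pass to
the limit. So do the inequalities in \eqref{eq:ZD} and \eqref{eq:ZN}, because all the
terms obey the same sign conditions. This proves Lemma~\ref{lem:Correctors}.

\section{Estimates for the Potentials}\label{app:Potentials}
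Let $\rho_n(\xi)$ be the contribution to $\omega_n(\xi)$ from the points $s\in U_n$
with $|\xi-(s,0)|<1/M_n$, and let $\sigma_n=\omega_n-\rho_n$. If $t$ is the second
coordinate of $\xi$, then $|\xi-(s,0)|\geq t$. Hence $t\rho_n\leq1$, and $\rho_n=0$ for
$t\geq1/M_n$.

An interval of length $r\geq1/M_n$ contains at most the fraction $Cr$ of $U_n$. Each
dyadic annulus about $\xi$ thus contributes at most $C$ to $\sigma_n(\xi)$, and only
the radii between $t$ and $4$ occur. It follows that $\sigma_n\leq C\ln(8/t)$, and so
$\|\sigma_n\|_{L_2(Q)}\leq C$.

Next we write $\rho_n=(M_n-1)^{-1}\sum_{p\in P_n}\rho_{n,p}$, where $\rho_{n,p}$ is the
average of the truncated kernel over $|s-p|<\delta_n$. It is supported in the disc
$B_p$ of radius $2/M_n$ about $(p,0)$, and these discs have bounded overlap. By
\eqref{eq:Log} with $\delta=0$,
\[
 \|\rho_{n,p}\|_{L_2(Q)}^2\leq\frac C{\delta_n^2}
 \int_{-\delta_n}^{\delta_n}\int_{-\delta_n}^{\delta_n}\ln\frac4{|s-s'|}\,ds\,ds'
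 \leq CL_n,
\]
which gives $\|\rho_n\|_{L_2(Q)}^2\leq CL_n/M_n=C4^n/\kappa^2$.

Finally, the integral of $|\xi-a|^{-1}$ over a planar set of measure $m$ is at most
$2(\pi m)^{\frac12}$ for every $a\in\R^2$. For measurable $T\subset Q$ we conclude, by
the Cauchy-Schwarz inequality and the bounded overlap, that
\[
 \int_T\rho_n\,d\xi\leq\frac C{M_n}\sum_{p\in P_n}|T\cap B_p|^{\frac12}
 \leq C(|T|/M_n)^{\frac12}.
\]
This proves Lemma~\ref{lem:Potentials}.

\begin{thebibliography}{99}
\bibitem{BSW1} S.C. Brenner, L.-Y. Sung, and W. Wollner.
Finite element methods for one dimensional elliptic distributed optimal control
problems with pointwise constraints on the derivative of the state.
\emph{Optim. Eng.}, doi:10.1007/s11081-020-09491-1; arXiv:2001.10933, 2020.

\bibitem{BSW2} S.C. Brenner, L.-Y. Sung, and W. Wollner.
A one dimensional elliptic distributed optimal control problem with pointwise
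derivative constraints. arXiv:2003.08504, 2020.

\bibitem{BS} H. Brezis and G. Stampacchia.
Sur la r\'egularit\'e de la solution d'in\'equations elliptiques.
\emph{Bull. Soc. Math. France}, 96:153--180, 1968.

\bibitem{CFS} J. Casado-D\'iaz, E. Fern\'andez-Cara, and J. Simon.
Why viscous fluids adhere to rugose walls: a mathematical explanation.
\emph{J. Differential Equations}, 189:526--537, 2003.

\bibitem{CF} E. Casas and L.A. Fern\'andez.
Optimal control of semilinear elliptic equations with pointwise constraints on
the gradient of the state. \emph{Appl. Math. Optim.}, 27:35--56, 1993.

\bibitem{Ciarlet} P.G. Ciarlet.
\emph{The Finite Element Method for Elliptic Problems}.
North-Holland, Amsterdam, 1978.

\bibitem{CM} D. Cioranescu and F. Murat.
Un terme \'etrange venu d'ailleurs. In \emph{Nonlinear Partial Differential
Equations and Their Applications, Coll\`ege de France Seminar, Vol.~II},
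pages 98--138. Pitman, Boston, 1982.

\bibitem{DGH} K. Deckelnick, A. G\"unther, and M. Hinze.
Finite element approximation of elliptic control problems with constraints on the
gradient. \emph{Numer. Math.}, 111:335--350, 2009.

\bibitem{Grisvard} P. Grisvard.
\emph{Elliptic Problems in Nonsmooth Domains}. Pitman, Boston, 1985.

\bibitem{HR} M. Hinterm\"uller and C.N. Rautenberg.
On the density of classes of closed convex sets with pointwise constraints in
Sobolev spaces. \emph{J. Math. Anal. Appl.}, 426:585--593, 2015.

\bibitem{HRR} M. Hinterm\"uller, C.N. Rautenberg, and S. R\"osel.
Density of convex intersections and applications.
\emph{Proc. R. Soc. A}, 473:20160919, 2017.

\bibitem{OW} C. Ortner and W. Wollner.
A priori error estimates for optimal control problems with pointwise constraints
on the gradient of the state. \emph{Numer. Math.}, 118:587--600, 2011.

\bibitem{PS} K. Porwal and P. Shakya.
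A nonconforming finite element method for an elliptic optimal control problem with
constraint on the gradient. arXiv:2112.05389, 2021.
\end{thebibliography}
\end{document}
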